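# The Price of Disagreeing about the Process Noise in Distributed Continuous-time Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consensus-based Kalman–Bucy filter when every sensor is tuned with its own incorrect process noise covariance. The state and measurement matrices are exact and detectable, the nominal measurement noise covariances are common to the network, and the graph is undirected and connected. Let all noise covariances be positive definite, with each nominal one within a factor $\kappa$ of the truth. Under a common tuning, the steady-state root mean square (RMS) error in the limit of large consensus gain is at most $(\kappa+\kappa^{-1})/2$ times the optimum, by the classical Kantorovich bound. We prove that under individual tunings the worst case over all systems and networks is exactly $\kappa+\kappa^{-1}-1$. Disagreement therefore doubles the worst-case excess RMS error, for every $\kappa$. Moreover, two tunings that are each nearly optimal can together produce a loss that is unbounded in $\kappa$. We also give dimension-free bounds at finite gain. Finally, for singular covariances, we determine when one sensor makes the whole network diverge.

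---

In a sensor network, each node estimates a common state from its own measurements and the estimates of its neighbors. For continuous-time systems, Olfati-Saber [1] added a consensus term to the Kalman–Bucy filter [2]. Battilotti et al. [3] chose the gains so that every node approaches the centralized accuracy as the consensus gain grows. Perez-Salesa et al. [4] studied a time-varying version of that filter.

These filters need noise covariances, which are seldom known. For one sensor, Nishimura [5] showed that overestimating them makes the computed error covariance conservative, and Fitzgerald [6] described how a wrong process noise covariance causes divergence. Tukey [7] and Cleveland [8] bounded the loss of a linear estimator designed with a wrong covariance by the Kantorovich constant. For networks, Lyu et al. [9] derived error bounds, a divergence condition and comparison results for the filter of [3] under modeling errors. Mismatched covariances in discrete time are treated in [10]. Zorzi [11] designed robust diffusion filters around a common nominal model, and Emanuele et al. [12] allowed the robustness tolerance to vary between nodes.

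In [9], all sensors make the *same* modeling error. This is natural for the measurement noise, since each sensor reports its own value to the network. The process noise covariance, however, is a tuning parameter that each sensor can set for itself. We ask: **is a network whose sensors are wrong in different ways worse than one whose sensors are wrong in the same way, and by how much?** One might expect consensus to average the errors out. The blended dynamics of Lee and Shim [13] describe strongly coupled heterogeneous agents, but do not quantify this loss. To our knowledge the question has not been studied. With exact state and measurement matrices, our contributions are the following.

1. For positive definite covariances known within a factor $\kappa$, we find the exact worst-case RMS loss in the limit of large gain. It is $\kappa+\kappa^{-1}-1$, against $(\kappa+\kappa^{-1})/2$ for a common tuning (**Theorems 2 and 3**). Two sensors approach this value as the state dimension grows. The loss can be of order $\kappa$ even if either tuning, adopted by both sensors, would be nearly optimal.

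2. We show that the large-gain limit is conservative for every system exactly when the *harmonic mean* of the nominal process noise covariances dominates the true one, the measurement noise being known. Above an explicit gain, we obtain bounds whose constants do not depend on the state matrix or its dimension (**Theorem 1**).

3. For singular covariances, zero initial error and the same range of gains, we give a necessary and sufficient condition for divergence. Except at finitely many gains, the divergence of one sensor spreads to all the others (**Theorem 4**).

Section 1 states the problem and Section 2 introduces the performance indices. Section 3 proves the four theorems. Section 4 gives closed-form examples, and Section 5 concludes. Three lemmas are collected in the Appendix.

*Notations:* Matrix inequalities refer to the positive semidefinite order, and $\|\cdot\|_2$ is the spectral norm. The all-ones vector is $1_N$, and $U_N=1_N1_N^T$. The matrix $\Pi=(I_N-U_N/N)\otimes I_n$ projects onto the disagreement between nodes. The subscript $d$ marks a block diagonal matrix, as in $P_d=\mathrm{diag}(P_1,\dots,P_N)$. For vectors, $|z|_V^2=z^TVz$. For functions, $\langle a,b\rangle_V=\int_0^\infty a^TVb\,dt$ and $\|a\|_V^2=\langle a,a\rangle_V$.

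## 1. Problem Statement

A network of $N\ge2$ sensors observes the system
$$\dot x=Ax+\omega,\qquad y_i=C_ix+\nu_i,\qquad i=1,\dots,N,\tag{1}$$
with $x\in\mathbb R^n$. The white noises $\omega$ and $\nu_i$ are mutually uncorrelated, with intensities $Q\ge0$ and $R_i>0$. Let $C$ and $\nu$ stack the $C_i$ and the $\nu_i$, and let $R=\mathrm{diag}(R_i)$.

The network uses nominal measurement noise covariances $R_{i,u}>0$. Put $R_u=\mathrm{diag}(R_{i,u})$, $S_i=C_i^TR_{i,u}^{-1}C_i$ and $S=\sum_iS_i$. Sensor $i$ chooses its own nominal process noise covariance $Q_i\ge0$ and computes $P_i\ge0$ from
$$AP_i+P_iA^T+Q_i-P_iSP_i=0.\tag{2}$$
With $K_i=NP_iC_i^TR_{i,u}^{-1}$ and neighbor set $\mathcal N_i$, it then runs
$$\dot{\hat x}_i=A\hat x_i+K_i(y_i-C_i\hat x_i)+\gamma P_i\sum_{j\in\mathcal N_i}(\hat x_j-\hat x_i).\tag{3}$$
When all $Q_i$ coincide, (3) is the nominal filter of [9] with exact $A$ and $C_i$.

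It is convenient to write
$$\mathcal Q_{R'}(X)=XC^TR'^{-1}CX-AX-XA^T.$$
Then (2) reads $\mathcal Q_{R_u}(P_i)=Q_i$, and the optimal centralized error covariance $P^\star$ solves $\mathcal Q_R(P^\star)=Q$.

**Assumption 1.** The graph is undirected and connected, and $(A,C)$ is detectable.

**Assumption 2.** The matrices $Q,Q_1,\dots,Q_N$ are positive definite.

**Assumption 3.** For some $\kappa\ge1$ and every $i$,
$$\kappa^{-1}Q\le Q_i\le\kappa Q,\qquad \kappa^{-1}R_i\le R_{i,u}\le\kappa R_i.$$

We write $\sigma=\kappa+\kappa^{-1}$ throughout. Under Assumptions 1 and 2, the matrices $P_i$ and $P^\star$ are unique and positive definite (Lemma 1). Our aim is to compare the actual error of (3) with the $P_i$ and with $P^\star$, and to decide when it diverges if Assumption 2 fails.

## 2. Performance Indices

This section shows that one range of gains stabilizes all tunings, and identifies the filter that the network implements at large gain.

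### 2.1 Error Dynamics

Let $\mathcal L$ be the graph Laplacian and $\lambda_{\mathcal L}$ its smallest positive eigenvalue. The errors $\eta_i=x-\hat x_i$, stacked into $\eta$, satisfy
$$\dot\eta=\mathcal A\eta+1_N\otimes\omega-K_d\nu,\qquad \mathcal A=I_N\otimes A-P_d(NS_d+\gamma\mathcal L\otimes I_n).\tag{4}$$
Equation (2) gives
$$\mathcal AP_d+P_d\mathcal A^T=-Q_d-P_dMP_d,\qquad M=2\gamma\mathcal L\otimes I_n+2NS_d-I_N\otimes S.\tag{5}$$
Fix $s>0$ with $S_i\le sI$ for all $i$. Define the normalized gain $g$ and, for $g>2$, the number $\beta$ by
$$g=\frac{\gamma\lambda_{\mathcal L}}{Ns},\qquad \beta=\frac{g-1}{g-2}.$$

**Proposition 1.** *Let Assumption 1 hold, let $g>2$, and let the $P_i\ge0$ solve (2). Then:*

1. *$NS_d\le\beta M$ and $2Ns(g-2)\Pi\le M$.*
2. *The range of $P_d$ contains no eigenvector of $\mathcal A$ whose eigenvalue has nonnegative real part. In particular, $\mathcal A$ is Hurwitz under Assumption 2.*

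*Proof.* Item 1: For $z\in\mathbb R^{nN}$ define $a,b\ge0$ by
$$a^2=Nz^TS_dz=\sum_{i,j}|z_i|^2_{S_i},\qquad b^2=2Ns|\Pi z|^2=s\sum_{i,j}|z_i-z_j|^2.$$
The triangle inequality gives $z^T(I_N\otimes S)z=\sum_{i,j}|z_j|_{S_i}^2\le(a+b)^2$. Hence
$$z^TMz\ge gb^2+2a^2-(a+b)^2=a^2-2ab+(g-1)b^2.$$
The right side is at least $a^2/\beta$ and at least $(g-2)b^2$.

Item 2: Suppose $\mathcal Ah=\lambda h$ with $h=P_d\xi\ne0$ and $\mathrm{Re}\,\lambda\ge0$. By (5),
$$0\le2\,\mathrm{Re}(\lambda)\,\xi^*P_d\xi=-\xi^*Q_d\xi-h^*Mh.$$
Item 1 then forces $\Pi h=0$ and $S_dh=0$. So $h=1_N\otimes v$ with $Cv=0$ and $Av=\lambda v$, which contradicts detectability. $\square$

**Remark 1.** For a common tuning, the Lyapunov function behind (5) is standard [3, 4]. A gain condition independent of $A$ was proposed in [4]. Ours carries an additional factor $N$, which is necessary by Case 1 of Section 4.

### 2.2 Estimation Error Covariance

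Under Assumptions 1 and 2 with $g>2$, the covariance of $\eta$ converges to the solution $\Sigma(\gamma)$ of
$$\mathcal A\Sigma+\Sigma\mathcal A^T+U_N\otimes Q+K_dRK_d^T=0.\tag{6}$$
The mean square error of the network is $\mathrm{MSE}(\gamma)=\mathrm{Tr}\,\Sigma(\gamma)/N$. Let $\Sigma_a$ be the steady-state covariance of the average error $\frac1N\sum_i\eta_i$. Then
$$\mathrm{MSE}(\gamma)=\mathrm{Tr}\,\Sigma_a+\mathrm{Tr}(\Pi\Sigma)/N.\tag{7}$$
We need the following averages:
$$P_a=\frac1N\sum_iP_i,\qquad \bar P=\Big(\frac1N\sum_iP_i^{-1}\Big)^{-1},$$
$$Q_H=\Big(\frac1N\sum_iQ_i^{-1}\Big)^{-1},\qquad \bar Q=\frac1N\sum_i\bar PP_i^{-1}Q_iP_i^{-1}\bar P.$$

**Proposition 2.** *Let Assumptions 1 and 2 hold. Then:*

1. *$\mathcal Q_{R_u}(\bar P)=\bar Q\ge Q_H$, so the centralized filter with gain $\bar K=\bar PC^TR_u^{-1}$ is stable.*
2. *If $\Sigma_\infty$ denotes the actual steady-state error covariance of that filter, then $\Sigma(\gamma)\to U_N\otimes\Sigma_\infty$ as $\gamma\to\infty$.*

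*Proof.* Item 1: Multiply (2) by $P_i^{-1}$ on both sides, average over $i$, and multiply by $\bar P$ on both sides. This gives the equality. The inequality is Lemma 2 applied to $\xi_i=P_i^{-1}\bar P\phi/N$. Stability follows from Lemma 1.

Item 2: Let $\bar\eta$ be the error of the centralized filter. Put $d=\eta-1_N\otimes\bar\eta$ and $W=NP_d-U_N\otimes\bar P$. Then
$$\dot{\bar\eta}=(A-\bar KC)\bar\eta+\omega-\bar K\nu,\qquad \dot d=\mathcal Ad-WC_d^TR_u^{-1}(C\bar\eta+\nu).$$
Suppose for the moment that the noise intensities are $(\bar Q,R_u)$. Substitution into the joint Lyapunov equation shows that $(\bar\eta,d)$ has steady-state covariance $\mathrm{diag}(\bar P,D)$, where
$$\mathcal AD+D\mathcal A^T+WS_dW=0.\tag{8}$$
Covariances are monotone and linear in the noise intensities. For the actual noises we therefore have
$$\mathrm{cov}(\bar\eta,d)\le\alpha\,\mathrm{diag}(\bar P,D)\quad\text{whenever }Q\le\alpha\bar Q,\ R\le\alpha R_u,\tag{9}$$
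and some finite $\alpha$ always qualifies.

Since $(1_N^T\otimes I_n)P_d^{-1}W=0$, we have $WS_dW\le c\,P_d\Pi P_d$ with $c$ independent of $\gamma$. Comparing (8) with (5) and using Proposition 1 gives $D\le cP_d/(2Ns(g-2))$. Thus $d$ tends to zero in mean square as $\gamma\to\infty$. $\square$

**Remark 2.** The limit filter is an instance of blended dynamics [13], and $\bar P$ is the covariance intersection [14] of the $P_i$ with equal weights. Item 1 shows that the limit is itself a Kalman–Bucy filter. Its effective covariance $\bar Q$ is bounded below by $Q_H$, but it need not obey the upper bound in Assumption 3.

## 3. Performance Analysis

We compare the actual error first with the nominal indices $P_i$ and then with the optimum $P^\star$. Divergence is treated last.

### 3.1 Bounds of the Estimation Error Covariance

**Theorem 1.** *Let Assumptions 1 and 2 hold for (1)–(3), and let $g>2$.*

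1. *If $Q\le\alpha Q_H$ and $R\le\alpha R_u$, then $\Sigma_\infty\le\alpha\bar P$ and*
$$\Sigma_a\le\alpha\beta P_a,\qquad \frac{\mathrm{Tr}(\Pi\Sigma)}N\le\frac{\alpha N}{2(g-2)}\mathrm{Tr}\,P_a.\tag{10}$$
*Consequently,*
$$\mathrm{MSE}(\gamma)\le\alpha\Big(1+\frac{N+2}{2(g-2)}\Big)\mathrm{Tr}\,P_a.$$
2. *Fix $C$, $Q$, the $Q_i$ and $R_u=R$. Then $\Sigma_\infty\le\bar P$ for every $A$ with $(A,C)$ detectable if and only if $Q\le Q_H$.*

*Proof.* Item 1: The first claim follows from (9) and $Q_H\le\bar Q$. By Lemma 2 and Proposition 1,
$$U_N\otimes Q+K_dRK_d^T\le\alpha(NQ_d+N^2P_dS_dP_d)\le\alpha\beta N(Q_d+P_dMP_d).$$
Comparing (6) with (5) gives $\Sigma\le\alpha\beta NP_d$, and hence $\Sigma_a\le\alpha\beta P_a$.

Next, multiply (8) by $P_d^{-1}$, take the trace and use (5). Since $WP_d^{-1}W=NW\le N^2P_d$, we get
$$\mathrm{Tr}(MD)\le\mathrm{Tr}(S_dWP_d^{-1}W)\le N^3s\,\mathrm{Tr}\,P_a.$$
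As $\Pi\eta=\Pi d$, the second bound in (10) follows from (9) and Proposition 1. The bound on the MSE follows from (7).

Item 2: Sufficiency is Item 1. For necessity take $A=-aI$ and let $a\to\infty$. Then $2aP_i\to Q_i$, so $2a\bar P\to Q_H$. Also $\bar K\to0$, so $2a\Sigma_\infty\to Q$. $\square$

**Remark 3.** For a common tuning $Q_u$, Item 2 reduces to the familiar rule $Q\le Q_u$ of [5, 9]. In general some sensors may underestimate $Q$ if others compensate. Since $Q_H\le NQ_i$, the rule fails once a single sensor underestimates $Q$ by more than a factor $N$ in some direction.

### 3.2 Relations between the Actual and the Optimal Covariance

**Theorem 2.** *Let Assumptions 1–3 hold for (1)–(3), and let $g>2$.*

1. *For arbitrary tunings, $\Sigma_\infty\le(\sigma-1)^2P^\star$ and*
$$\mathrm{MSE}(\gamma)\le\Big[\big(\sigma\sqrt\beta-1\big)^2+\frac{\kappa^2N}{2(g-2)}\Big]\mathrm{Tr}\,P^\star.\tag{11}$$
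2. *If $Q_1=\dots=Q_N$, then $\Sigma_\infty\le(\sigma/2)^2P^\star$.*

Item 2 is the classical bound of [7, 8]. We include its short proof for comparison.

*Proof.* Fix $\zeta\ne0$, and let $\mathcal U_\zeta$ be the affine space of Lemma 1. Put
$$V=\mathrm{diag}(Q,R),\qquad V_i=\mathrm{diag}(Q_i,R_u),\qquad V_H=\mathrm{diag}(Q_H,R_u).$$
Let $b$ minimize $\|\cdot\|_V$ on $\mathcal U_\zeta$, so that $\|b\|_V^2=\zeta^TP^\star\zeta$.

Item 1: Since $t+t^{-1}\le\sigma$ on $[\kappa^{-1},\kappa]$, Assumption 3 gives $V_i+VV_i^{-1}V\le\sigma V$. Averaging over $i$ yields
$$\frac1N\sum_iV_i+VV_H^{-1}V\le\sigma V.\tag{12}$$
Let $\xi(t)=e^{\mathcal A^Tt}(1_N\otimes\zeta)/N$ and $a=(\sum_i\xi_i,\,K_d^T\xi)$. Because $1_N^T\mathcal L=0$, we have $a\in\mathcal U_\zeta$. By (6), $\|a\|_V^2=\zeta^T\Sigma_a\zeta$.

The function $a$ does not depend on the actual noise intensities. We may therefore apply (10) with the intensities $(Q_H,R_u)$ and $\alpha=1$. Together with Lemma 1 and (12), this gives, for **every** $c\in\mathcal U_\zeta$,
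$$\beta^{-1}\|a\|_{V_H}^2\le\zeta^TP_a\zeta\le\frac1N\sum_i\|c\|_{V_i}^2\le\sigma\|c\|_V^2-\|Vc\|^2_{V_H^{-1}}.$$
On the other hand,
$$\beta^{-1}\|a\|_{V_H}^2+\|Vc\|_{V_H^{-1}}^2\ge2\beta^{-1/2}\langle a,c\rangle_V.$$
With $\rho=\sigma\sqrt\beta$, we conclude that
$$2\langle a,c\rangle_V\le\rho\|c\|_V^2\qquad\text{for all }c\in\mathcal U_\zeta.\tag{13}$$

Choose $c=b+(a-b)/\rho$. The minimality of $b$ gives $\langle a-b,b\rangle_V=0$, so (13) becomes
$$\|a-b\|_V^2\le\rho(\rho-2)\|b\|_V^2.$$
Hence $\|a\|_V^2\le(\rho-1)^2\|b\|_V^2$, that is, $\Sigma_a\le(\rho-1)^2P^\star$. Letting $\gamma\to\infty$ proves the first claim.

Finally, Assumption 3 allows $\alpha=\kappa$ in (10), and Lemma 1 gives $P_a\le\kappa P^\star$. Substituting into (7) proves (11).

Item 2: Now let $a$ minimize $\|\cdot\|_{V_1}$ on $\mathcal U_\zeta$. By Lemma 1, $\|a\|_V^2=\zeta^T\Sigma_\infty\zeta$. Put $p=\|a\|_{V_1}^2=\langle a,b\rangle_{V_1}$. The Cauchy–Schwarz inequality gives $p\le\|V_1a\|_{V^{-1}}\|b\|_V$. Since $V+V_1V^{-1}V_1\le\sigma V_1$,
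$$\|a\|_V^2\le\sigma p-p^2/\|b\|_V^2\le(\sigma/2)^2\|b\|_V^2.\qquad\square$$

The next theorem shows that the gap between the two items is real. Let $\Sigma^{(i)}$ be the value that $\Sigma_\infty$ would take if all sensors adopted the tuning $Q_i$.

**Theorem 3.** *Let $\kappa>1$ and $\epsilon>0$. Each of the following occurs for some system satisfying Assumptions 1–3, with $A$ Hurwitz and two scalar sensors.*

1. *$\mathrm{Tr}\,\Sigma_\infty\ge\big((\sigma-1)^2-\epsilon\big)\mathrm{Tr}\,P^\star$.*
2. *$\mathrm{Tr}\,\Sigma^{(i)}\le(1+\epsilon)\mathrm{Tr}\,P^\star$ for $i=1,2$, while*
$$\mathrm{Tr}\,\Sigma_\infty\ge\big(1+(1-\sigma^{-1})(\kappa-1)^2-\epsilon\big)\mathrm{Tr}\,P^\star.$$

*Proof.* Both items come from one construction. Put
$$\ell=\sigma-1>1,\qquad q=\ell/\sigma,\qquad c=[\sigma^{-1/2},\,0]^T,\qquad R=I_2.$$
Take a symmetric $2\times2$ matrix $R_u$ and a row vector $k=[\sigma^{-1/2},\,\tau]$ such that
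$$\kappa^{-1}I\le R_u\le\kappa I,\qquad [R_u^{-1}]_{11}=1/\ell,\qquad 1<p:=q+kR_uk^T<\ell.\tag{14}$$
The matrix $R_u$ need not be diagonal. A rotation of the output diagonalizes it without changing $R$, and each rotated output is then assigned to one sensor.

Fix $\delta\in(0,1)$. We construct a system whose first coordinate, indexed by $0$, satisfies
$$[\Sigma_\infty]_{00}=1+\tau^2,\qquad 1-\delta\le[P^\star]_{00}\le1+\delta.\tag{15}$$

*Step 1: the measured states.* Fix $p'\in(p,\ell)$ close to $\ell$, and put $\theta=(p'-p)/6$. Let $m$ be large, let indices run over $0,\dots,m$, and let $e_0$ be the first unit vector. Define
$$E=\mathrm{diag}(1,2,\dots,2^m),\qquad G_{jl}=\frac{2}{2^{j-l}+2^{l-j}}.$$
Then $\frac12(E^2G+GE^2)=EU_{m+1}E\ge0$, so $G\ge0$. The row sums of $G$ are at most $5$, so $G\le5I$. Put
$$f=R_uk^T-(p+\theta)c,\qquad \varrho^{-1}=\theta\sum_{j=1}^m2^jG_{j0},\qquad \tilde C=[c,\ \varrho f,\ \dots,\ \varrho f].$$
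Since $\varrho\le1/(\theta m)$,
$$\|\tilde C-ce_0^T\|_2\le\frac{|f|}{\theta\sqrt m}\to0\qquad(m\to\infty).\tag{16}$$
Now define
$$C_0=\tilde CE,\qquad A_0=-\tfrac12E^2+e_0kC_0,\qquad Q_0=E\,\mathrm{diag}(q,1,\dots,1)\,E,$$
$$X=\mathrm{diag}(p,1,\dots,1)+\theta G,\qquad X'=p'I.$$
The matrix $A_0$ is upper triangular, and it is Hurwitz because $kc=1/\sigma<1/2$. Also $0<X\le(p+5\theta)I<X'$. The choice of $f$ and $\varrho$ gives
$$C_0Xe_0=(p+\theta)c+f=R_uk^T.\tag{17}$$

*Step 2: Riccati inequalities.* In this step $\mathcal Q$ is formed with $(A_0,C_0)$. Expanding
$$(XC_0^T-e_0kR_u)R_u^{-1}(XC_0^T-e_0kR_u)^T\ge0$$
gives
$$\mathcal Q_{R_u}(X)\ge\tfrac12(E^2X+XE^2)-(p-q)e_0e_0^T=Q_0+\theta EU_{m+1}E\ge Q_0.\tag{18}$$
For a fixed scalar $r>0$ and a fixed $R'>0$, (16) gives
$$\begin{aligned}E^{-1}\mathcal Q_{R'}(rI)E^{-1}&=r^2\tilde C^TR'^{-1}\tilde C+rI-r(e_0k\tilde C+\tilde C^Tk^Te_0^T)\\&=\mathrm{diag}\big(r^2c^TR'^{-1}c+r(1-2/\sigma),\ r,\dots,r\big)+o(1).\end{aligned}$$
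Here $o(1)$ is meant in the spectral norm as $m\to\infty$.

The entries of the last diagonal matrix are positive and strictly increasing in $r$. The matrix equals $\mathrm{diag}(q,1,\dots,1)$ at $(R',r)=(I,1)$, and $\ell$ times this at $(R',r)=(R_u,\ell)$. Thus, for $p'$ close enough to $\ell$ and then $m$ large enough,
$$Q_0<\mathcal Q_{R_u}(X')<\ell Q_0,\tag{19}$$
$$0<\mathcal Q_I((1-\delta)I)<Q_0<\mathcal Q_I((1+\delta)I).\tag{20}$$

*Step 3: the two tunings.* By (18) and (19), Lemma 3 applies. It appends stable, decoupled and unmeasured states, and it provides $Q_1,Q_2$ satisfying Assumption 3. Both $P_1$ and $P_2$ have leading block $X'$, whereas $\bar P$ is block diagonal with leading block $X$.

By (17), row $0$ of $\bar K$ equals $k$. Row $0$ of $A-\bar KC$ is therefore $[-\frac12,0,\dots,0]$, and
$$[\Sigma_\infty]_{00}=q+kk^T=1+\tau^2.$$
The matrix $P^\star$ is block diagonal. By (20) and Lemma 1, its leading block lies between $(1-\delta)I$ and $(1+\delta)I$. This proves (15).

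Finally, multiply all state coordinates except coordinate $0$ by a small factor. The matrices $Q$, $Q_i$, $P_i$, $\bar P$, $P^\star$, $\Sigma_\infty$ and $\Sigma^{(i)}$ all undergo the same congruence. The assumptions are preserved, and the traces tend to the $00$ entries. It thus suffices to prove both items for these entries.

Item 1: Let $u=\sqrt{\ell-1}$ and
$$R_u=\begin{bmatrix}\sigma-1/\ell&-u/\ell\\-u/\ell&1/\ell\end{bmatrix}.$$
This matrix has trace $\sigma$ and determinant $1$. So its eigenvalues are $\kappa^{\pm1}$, and $[R_u^{-1}]_{11}=1/\ell$. Moreover,
$$p=2q+(\tau-u/\sqrt\sigma)^2/\ell,\qquad 2q>1.$$
This equals $\ell$ at $\tau=u\sqrt\sigma=\sqrt{\ell^2-1}$, so (14) holds for all slightly smaller $\tau$. By (15), the ratio $[\Sigma_\infty]_{00}/[P^\star]_{00}$ comes arbitrarily close to $\ell^2$.

Item 2: Let $R_u=\mathrm{diag}(\ell,\kappa^{-1})$, and note that $1<\ell\le\kappa$. Then $p=2q+\tau^2/\kappa$, so (14) holds whenever
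$$\tau^2<\kappa(\ell-2q)=(1-\sigma^{-1})(\kappa-1)^2.$$
By (15), this gives the bound on $\Sigma_\infty$.

If both sensors adopt $Q_i$, the error in the leading block evolves on its own, with gain $K'=p'C_0^TR_u^{-1}$ and state matrix $A'=A_0-K'C_0$. By (16), $E^{-1}K'=(p'/\ell)e_0c^T+o(1)$. Since $q+1/\sigma=1$,
$$E^{-1}\big[(1+\delta)(A'+A'^T)+Q_0+K'K'^T\big]E^{-1}=-\delta I+O(\ell-p')+o(1),$$
where the middle term is bounded independently of $m$. This matrix is negative definite for $p'$ close to $\ell$ and $m$ large. Hence $[\Sigma^{(i)}]_{00}\le1+\delta$. Together with (15), and for small $\delta$, this completes the proof. $\square$

**Remark 4.** The constant in Item 2 of Theorem 2 is also sharp (Case 2 below). Over all systems and networks satisfying Assumptions 1–3, we have therefore shown that
$$\sup\ \lim_{\gamma\to\infty}\sqrt{\frac{\mathrm{MSE}(\gamma)}{\mathrm{Tr}\,P^\star}}=\begin{cases}1+\dfrac{(\kappa-1)^2}{2\kappa}&\text{for a common tuning,}\\[3mm]1+\dfrac{(\kappa-1)^2}{\kappa}&\text{for individual tunings.}\end{cases}$$
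For covariances known within a factor $2$, the worst-case excess RMS error rises from 25% to 50%. Observable pairs are dense and all the quantities are continuous in $(A,C)$. The suprema are thus unchanged if observability is required, as in [9].

**Remark 5.** In the extremal systems, the two sensors assume opposite correlations between the measured and the unmeasured states. Consensus averages the inverses $P_i^{-1}$. This replaces the marginal covariance $X'$ by the conditional covariance $X$, so the network chooses its gain as though it knew the unmeasured states.

### 3.3 Divergence Analysis

We now drop Assumptions 2 and 3. Let $P_i\ge0$ be a solution of (2) for which $A-P_iS$ has no eigenvalue with positive real part. Let $\mathcal Z_i$ be the largest $A^T$-invariant subspace of $\ker Q_i$ on which $A^T$ has purely imaginary spectrum. It consists of the marginal modes that sensor $i$ believes to be free of noise.

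**Theorem 4.** *Let Assumption 1 hold for (1)–(3), with $g>2$ and $\eta(0)=0$.*

1. *The covariance of $\eta(t)$ is bounded in $t$ if and only if $Q\mathcal Z_i=\{0\}$ for every $i$.*
2. *Suppose that $Q\mathcal Z_i\ne\{0\}$ for some $i$. Then, for all but finitely many of these gains, $\mathbb E|\eta_j(t)|^2\to\infty$ for every sensor $j$.*

*Proof.* All subspaces are complexified. We first describe $\ker P_i$. If $P_ie=0$, then (2) gives $Q_ie=0$ and hence $P_iA^Te=0$. So $\ker P_i$ is $A^T$-invariant, and $A^T$ agrees with $(A-P_iS)^T$ on it.

Conversely, let $e\in\mathcal Z_i$ satisfy $A^Te=\lambda e+e'$ with $\mathrm{Re}\,\lambda=0$ and $P_ie'=0$. Evaluating the quadratic form of (2) at $e$ gives $CP_ie=0$. Applying (2) to $e$ then gives $AP_ie=-\lambda P_ie$, so $P_ie=0$ by detectability. By induction along Jordan chains, $\mathcal Z_i\subseteq\ker P_i$. Therefore
$$\ker P_i=\mathcal Z_i\oplus\mathcal Z_i^-,$$
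where $A^T$ is Hurwitz on the invariant subspace $\mathcal Z_i^-$.

Let $\mathcal X_0$ be the reachable subspace of $(A,Q^{1/2})$. The subspace
$$\mathcal W=\mathrm{ran}\,P_d+1_N\otimes\mathcal X_0$$
is $\mathcal A$-invariant and independent of $\gamma$. It contains the reachable subspace $\mathcal X$ of (4). The covariance of $\eta(t)$ is nondecreasing, and it is bounded exactly when $\mathcal A$ is Hurwitz on $\mathcal X$. Note also that $\mathcal Ah=\lambda h$ implies
$$(A-\lambda I)h_i\in\mathrm{ran}\,P_i\quad\text{for every }i.\tag{21}$$

Item 1: Suppose that $Q\mathcal Z_i=\{0\}$ for all $i$, and let $h\in\mathcal W$ be an eigenvector with $\mathrm{Re}\,\lambda\ge0$. Then $h_i$ annihilates $\mathcal Z_i$, because both $\mathrm{ran}\,P_i$ and $\mathcal X_0$ do. By (21) it also annihilates $(A^T-\lambda I)\mathcal Z_i^-=\mathcal Z_i^-$. Thus $h\in\mathrm{ran}\,P_d$, contrary to Proposition 1. So the covariance is bounded.

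Conversely, let $e\in\mathcal Z_i$ be real with $Qe\ne0$. Since $\mathcal Z_i\subseteq\ker P_i$, (4) gives
$$\mathbb E|e^T\eta_i(t)|^2=\int_0^t\big|Q^{1/2}\exp(A^T\tau)e\big|^2d\tau.$$
The vector in the integrand is a nonzero exponential polynomial with purely imaginary exponents, so the integral diverges.

Item 2: By Item 1, $\mathcal X$ contains an eigenvector $h$ with $\mathrm{Re}\,\lambda\ge0$. Proposition 1 gives $h\notin\mathrm{ran}\,P_d$, so $\lambda$ is an eigenvalue of $A$ by (21).

If the error of sensor $j$ is bounded, its impulse response decays together with all its derivatives. Block $j$ of $e^{\mathcal At}v$ then decays for every $v\in\mathcal X$, which forces $h_j=0$. It therefore suffices to show, for each $j$ and each eigenvalue $\lambda$ of $A$, that the map
$$\mathcal W\ni h\mapsto\big(\gamma^{-1}(\mathcal A-\lambda I)h,\ h_j\big)$$
is injective for all but finitely many $\gamma$.

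This map is affine in $\gamma^{-1}$. At $\gamma^{-1}=0$, a vector $h=P_d\xi+1_N\otimes v$ in its kernel satisfies
$$h^*(\mathcal L\otimes I_n)h=\xi^*P_d(\mathcal L\otimes I_n)h=0.$$
All blocks of $h$ are then equal to $h_j=0$. So some maximal minor of the map is a nonzero polynomial in $\gamma^{-1}$, and the claim follows. $\square$

**Remark 6.** Theorem 2 of [9] gives a sufficient condition for divergence when all sensors ignore the noise along the same marginal eigenvector. Theorem 4 gives an exact condition, and shows that one such sensor is enough even if all the others use the true $Q$.

## 4. Examples

Three cases, all computed in closed form, complement the theorems.

*Case 1: dependence on the gain.* Take $n=1$, $A=1/2$, the complete graph and exact covariances, and let $Q\to0$.

First let $C_1=1$, $C_i=0$ for $i>1$, and $R_i=1$. With $s=1$ we have $g=\gamma$ and $P_i\to1$. The matrix $\mathcal A$ is symmetric, and $z=[0,1,\dots,1]^T$ gives
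$$z^T\mathcal Az\to(N-1)(1/2-g).$$
So the filter can be unstable for any $g<1/2$, and the condition $g>2$ has the right order. In particular, the threshold $\gamma>1/(2N)$ given by [4, Corollary 1] does not suffice for this system.

Next let $S_i=s$ for all $i$. Solving (8) gives
$$\frac{\mathrm{MSE}(\gamma)}{P^\star}\to1+\frac{N-1}{2g+1}.$$
Hence the term of order $N/g$ in Theorems 1 and 2 is needed.

*Case 2: a common tuning.* Take $n=1$, $N=2$, $A=1/2$ and $R_i=1$. Let $R_{1,u}=C_1^2=\kappa$ and $R_{2,u}=C_2^2=\kappa^{-1}$, and let $Q=Q_1=Q_2\to0$. Then $P^\star\to1/\sigma$, $\bar P\to1/2$ and $\Sigma_\infty\to\sigma/4$. The ratio $\Sigma_\infty/P^\star$ tends to $(\sigma/2)^2$.

*Case 3: three states.* The dimension in Theorem 3 grows as $\epsilon\to0$. For large $\kappa$, however, the doubling already appears with three states. Take $C_1=[0,1,0]$, $C_2=0$ and $R_i=R_{i,u}=1$. For $a\ge3$ and $0<\epsilon\le1$, put $\mu=1+\epsilon$, $b=a^2/2$ and
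$$A=\begin{bmatrix}-\epsilon&0&0\\\mu&-a&0\\0&0&-1\end{bmatrix},\qquad P_{1,2}=\begin{bmatrix}1&0&\mp1/r\\0&r^2+b&\pm r\\\mp1/r&\pm r&1\end{bmatrix}.$$
Define $Q_i=\mathcal Q_{R_u}(P_i)$, so that $[Q_i]_{11}=2\epsilon$. In the basis $(1,0,0)$, $(0,1,\mp r)$, $(0,0,\pm1/r)$, the quadratic form $Q_i$ has the matrix
$$\begin{bmatrix}2\epsilon&0&0\\0&b^2+2ab-2\mu&a+b-1\\0&a+b-1&1\end{bmatrix}+O(r^{-2}).$$
The lower block has determinant $2a-1-2\mu>0$, so $Q_i>0$ for large $r$. The Schur complement of the last entry of $P_i$ is
$$\begin{bmatrix}1-r^{-2}&1\\1&b\end{bmatrix}>0,$$
and this is the leading block of the block diagonal matrix $\bar P$. The limit filter thus applies the gain $[1,b,0]^T$ to $y_1$.

The noise $\nu_1$ reaches the first error coordinate through the transfer function $-(z+a)/(z^2+c_1z+c_0)$, where $c_1=\epsilon+a+b$ and $c_0=\mu+\epsilon(a+b)$. Hence
$$[\Sigma_\infty]_{11}\ge H:=\frac{c_0+a^2}{2c_0c_1},$$
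and $H\to1$ as $\epsilon\to0$ and then $a\to\infty$.

Now let $\delta>0$ and $Q=\kappa^{-2}\mathrm{diag}(2\epsilon(1+\delta),L,L)$. For large $L$ and then all large $\kappa$, we have $Q\le Q_i\le\kappa^2Q$. The entry $[P^\star]_{11}$ is at most the open-loop variance $(1+\delta)/\kappa^2$, so
$$[\Sigma_\infty]_{11}/[P^\star]_{11}\ge\kappa^2H/(1+\delta).$$
Multiplying the actual $Q$ and $R$ by $\kappa$ leaves this ratio unchanged and gives Assumption 3. After rescaling the other two coordinates as in Theorem 3, the RMS loss is $(1-o(1))\kappa$. No common tuning loses more than $(\frac12+o(1))\kappa$.

## 5. Conclusions

We have analyzed the distributed Kalman–Bucy filter when its sensors use different process noise covariances. One range of consensus gains stabilizes all positive definite tunings, and conservativeness at large gain is governed by their harmonic mean. In that limit, disagreement exactly doubles the worst-case excess RMS error, and two nearly optimal tunings can combine into a poor filter. Having all sensors adopt any one of their tunings halves the worst-case excess.

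We have not determined the exact worst case for a fixed state dimension or a fixed finite gain. Disagreement about the state and measurement matrices also remains open.

## Appendix: Supporting Lemmas

The first lemma is the classical duality between filtering and linear-quadratic control.

**Lemma 1** ([2, 15]). *Let $(A,C)$ be detectable and $Q',R'>0$. Then $\mathcal Q_{R'}(P)=Q'$ has a unique solution $P\ge0$. It is positive definite, and $A-PC^TR'^{-1}C$ is Hurwitz. Let $\mathcal U_\zeta$ be the affine space of square integrable pairs $u=(\phi,\psi)$ on $[0,\infty)$ with*
$$\dot\phi=A^T\phi-C^T\psi,\qquad\phi(0)=\zeta.$$
*Then*
$$\zeta^TP\zeta=\min_{u\in\mathcal U_\zeta}\|u\|^2_{\mathrm{diag}(Q',R')},$$
*and the minimizer satisfies $\psi=R'^{-1}CP\phi$. In particular, $P$ is monotone and homogeneous of degree one in $(Q',R')$.*

**Lemma 2** ([16]). *If $Q_i>0$ and $\phi=\sum_i\xi_i$, then $|\phi|_{Q_H}^2\le N\sum_i|\xi_i|_{Q_i}^2$. Equivalently, $U_N\otimes Q_H\le NQ_d$.*

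*Proof.* Expand $\sum_i|\xi_i-Q_i^{-1}Q_H\phi/N|_{Q_i}^2\ge0$. $\square$

**Lemma 3.** *Let $\mathcal Q$ denote $\mathcal Q_{R_u}$ formed with a pair $(A_0,C_0)$. Suppose that $Q_0>0$, $0<X<X'$, and*
$$\mathcal Q(X)\ge Q_0,\qquad Q_0<\mathcal Q(X')\le(\sigma-1)Q_0.$$
*Then there are a Hurwitz matrix $A_h$ and a matrix $Z>0$ such that the system*
$$A=\mathrm{diag}(A_0,A_h),\qquad C=[C_0,\ 0],\qquad Q=\mathrm{diag}(Q_0,Z^2)$$
*is detectable and admits tunings $Q_1,Q_2$ with these properties:*

1. *$\kappa^{-1}Q\le Q_i\le\kappa Q$ for $i=1,2$.*
2. *The solutions $P_1,P_2$ of (2) have leading block $X'$, and their harmonic mean is block diagonal with leading block $X$.*

*Proof.* Put $S_0=C_0^TR_u^{-1}C_0$, $\Delta=X'-X$ and
$$B=(\mathcal Q(X')-Q_0)^{1/2},\qquad Z=B+(\mathcal Q(X)-Q_0)^{1/2},$$
$$A_h=(\Delta S_0X'-\Delta A_0^T-ZB)\Delta^{-1}.$$
Define
$$Q_{1,2}=\begin{bmatrix}Q_0+B^2&\pm BZ\\\pm ZB&Z^2\end{bmatrix},\qquad P_{1,2}=\begin{bmatrix}X'&\pm\Delta\\\pm\Delta&\Delta\end{bmatrix}.$$

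Item 1: With $F=Q_0^{-1/2}B$, we have $FF^T\le(\sigma-2)I$ and
$$Q^{-1/2}Q_{1,2}Q^{-1/2}=\begin{bmatrix}I+FF^T&\pm F\\\pm F^T&I\end{bmatrix}.$$
The singular value decomposition of $F$ splits this matrix into positive definite $2\times2$ blocks with determinant $1$ and trace at most $\sigma$. Their eigenvalues lie in $[\kappa^{-1},\kappa]$.

Item 2: We check (2) block by block. The leading block holds by the definition of $B$, and the off-diagonal blocks hold by the definition of $A_h$. The last block is
$$A_h\Delta+\Delta A_h^T+Z^2-\Delta S_0\Delta=\mathcal Q(X')-\mathcal Q(X)+(Z-B)^2-B^2=0.$$
The Schur complement of $\Delta$ in $P_i$ is $X$, so $P_i>0$. Moreover,
$$(A-P_iS)P_i+P_i(A-P_iS)^T=-Q_i-P_iSP_i<0.$$
Hence $A-P_iS$ is Hurwitz and $(A,C)$ is detectable. Since $A-P_iS$ is block triangular with diagonal block $A_h$, the matrix $A_h$ is Hurwitz too. Finally,
$$P_{1,2}^{-1}=\begin{bmatrix}X^{-1}&\mp X^{-1}\\\mp X^{-1}&X^{-1}+\Delta^{-1}\end{bmatrix},$$
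and the off-diagonal blocks cancel in the average. $\square$
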